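# Multisensory Decoding and Identification without Spike Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a multisensory spiking circuit can be decoded when it is not known which neuron fired which spike. We consider ideal integrate-and-fire neurons with linear receptive fields, trigonometric polynomial stimuli, and exact spike times over one period. Each neuron responds to the fundamental frequency and fires at least three times. Suppose that the spike counts permit labeled decoding and that every set of two or more neurons has one spike to spare. We prove that, for almost every stimulus and initial state, the merged spike times can then be divided into single-neuron trains in only one way. The condition is sharp: without the spare spike, uniqueness fails on an open set of biases, stimuli and initial states. If single neurons also have a spike to spare, the stimulus is determined up to symmetries of the circuit. We give related conditions for correcting missed and spurious spikes, and for identifying the receptive fields of several neurons from unsorted recordings.

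## 1 Introduction

An extracellular electrode usually records several neurons at once. Attributing each spike to its source, known as spike sorting, relies on differences between waveforms and is prone to error [2]. Neuromorphic hardware avoids the difficulty by sending an address with every spike [3]. In both settings, considerable effort goes into preserving the identity of the neuron that fired.

The sampling theory of spike codes generally takes this identity as given. Lazar and Slutskiy [1] showed how stimuli of different modalities, such as audio and video, can be recovered from a common population of integrate-and-fire (IAF) neurons. Their spikes are unlabeled in the sense that none is tagged with a modality. Each is still tagged with a neuron, because every measurement is formed from two successive spikes of the same cell. Later spike-count criteria for mixed time encoding also use these tags [5, 6]. How many more spikes are needed if the tags are erased?

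For identical neurons with a common input, the spikes occur in cyclic order and tags are unnecessary [7]. This order is lost when receptive fields differ. Statistical decoders that bypass sorting [8, 9] allow different tuning but do not give conditions for exact recovery. In unlabeled sensing, $2n$ shuffled measurements by a generic matrix determine every vector in dimension $n$ [10], and $n+1$ determine a generic vector [11]; a multichannel version appears in [12]. These theorems do not apply to spike trains. The measurement matrix of a spiking circuit is structured and depends on the stimulus, and changing a label changes its rows rather than permuting them.

Here we show that, in the model of [1] with at least three spikes per neuron, the labels cost one spare spike for each set of two or more neurons. The same spike may serve many sets. For the audio and video spaces used in [1], we give an example in which the requirement rises from 56,091 spikes to 56,092.

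Our approach uses a transcendence theorem of Ax [14]. Although the spike times $t$ of a neuron are determined by its input and initial potential, the numbers $e^{jt}$ are typically algebraically independent. An incorrect sorting must therefore spend a free parameter on every spike that it fits by accident. The comparison of dimensions in Lemma 5 is modeled on an argument from unlabeled rigidity theory [13].

We first prove uniqueness for almost every stimulus and initial state, with no genericity assumption on the receptive fields (Theorem 1). For fields in general position, the result holds for every stimulus outside an explicit degenerate set, with almost every initial state (Theorem 2). We then prove sharpness (Theorem 3) and treat missed and spurious spikes (Theorem 4). Finally, we use the duality of [1] to identify several neurons from one electrode (Theorem 5). These are uniqueness results: our decoder is an exhaustive search.

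## 2 Modeling Stimuli, their Encoding and Pooling

### 2.1 Modeling Sensory Inputs and Processing

We use the trigonometric polynomial stimuli of [1], restricted to real signals, and scale time so that their common period is $2\pi$. The imaginary unit is $j$. Expand each modality in a real spatial basis and collect all coefficients at temporal frequency $l$ in a vector $u_l\in\mathbb C^{d_l}$, $|l|\le L$. Then $u_{-l}=\overline{u_l}$ and $d_0\ge d_1\ge\dots\ge d_L\ge1$. We write the whole stimulus in real coordinates as $u\in\mathbb R^D$, where $D=\sum_l d_l$.

The receptive fields of the $N$ neurons define matrices $H_l=\overline{H_{-l}}\in\mathbb C^{N\times d_l}$. Neuron $i$ receives the current

$$v_i(t;u)=\sum_{|l|\le L}(H_lu_l)_i\,e^{jlt}.$$

If its bias, capacitance and threshold are $b_i,C_i,\delta_i$, its *drive* is

$$\lambda_i(t;u)=\frac{b_i+v_i(t;u)}{C_i\delta_i}=\rho_i+\frac{d}{dt}\,p_i(e^{jt}).$$

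Here $p_i$ is a Laurent polynomial without constant term. Its coefficients and the mean $\rho_i$ are affine functions of $u$.

**Definition 1.** A stimulus is *admissible* if $\rho_i\neq0$ and $(H_1u_1)_i\ne0$ for every $i$.

We assume throughout that an admissible stimulus exists, so that almost every stimulus is admissible. Positive biases and full spectral support, as in [1], ensure this.

### 2.2 Modeling Pooled Spike Trains

The *phase* of neuron $i$ is

$$\theta_i(t)=a_i+\rho_it+p_i(e^{jt}),$$

where $a_i$ is chosen so that $\delta_i\theta_i(0)\in[0,\delta_i)$ is the initial membrane potential. We call $x=(u,a)$ the *state*. The decoder knows the circuit but neither $u$ nor $a$.

The $k$th spike $t^i_k$ occurs when $\theta_i$ first reaches $k$. Let $\nu_i$ be the number of spikes in $(0,2\pi)$. Successive spikes satisfy the $t$-transform [4],

$$\int_{t^i_k}^{t^i_{k+1}}\lambda_i(t;u)\,dt=1,$$

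and these equations form the linear system $\Phi u=q$ of [1]. The *pooled train* $\mathcal T$ consists of all spike times, with multiplicity but without labels.

**Definition 2.** An *explanation* of a finite set $A$ of times consists of a point $x'=(u',a')\in\mathbb R^{D+N}$ and, for each $t\in A$, a neuron $r$ and an integer $n'(t)$ such that $\theta'_r(t)=n'(t)$. Primes denote quantities computed from $x'$. The times assigned to $r$ form its *group* and must carry distinct integers. The explanation is *gapless* if every group is numbered $1,2,\dots$ in temporal order.

Every state that generates $A$ gives a gapless explanation of it. An assignment of times to neurons extends to a gapless explanation exactly when the system $\Phi u'=q$ built from that assignment is consistent.

**Definition 3.** For $J\subseteq\{1,\dots,N\}$, let $W_J$ be the space of stimuli that send zero current to all neurons outside $J$, and put $\kappa(J)=\dim W_J$. The *surplus* of $J$ is

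$$s(J)=\sum_{i\in J}(\nu_i-1)-\kappa(J).$$

We use three conditions on the spike counts:

- **(L)** $s(J)\ge0$ for every $J$. In particular, $\kappa(\emptyset)=0$.
- **(U)** Condition (L) holds, and $s(J)\ge1$ whenever $|J|\ge2$.
- **(U⁺)** Condition (L) holds, and $s(J)\ge1$ whenever $J\ne\emptyset$.

When every neuron fires, (L) is necessary for $\Phi$ to have full column rank, because only the interspike intervals of $J$ constrain $W_J$.

**Remark 1.** The receptive fields are in *general position* if every set of rows of every $H_l$ has the largest possible rank. Then $\kappa(J)$ depends only on $m=|J|$ and equals

$$\kappa_m=\sum_l\max(d_l-N+m,\,0).$$

This is convex in $m$, with $\kappa_N=D$. If $N\ge d_0$, then $\kappa_0=0$ and hence $\kappa_m\le mD/N$. Thus (U⁺) holds if every neuron fires at least $\nu$ spikes and

$$N\ge d_0,\qquad N(\nu-1)\ge D+1. \tag{1}$$

### 2.3 Algebraic Independence of Spikes

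We call $z=e^{jt}$ the *phasor* of a spike at time $t$, and write $\operatorname{td}_K$ for transcendence degree over a field $K$.

**Ax's theorem** [14]. *If $f_1,\dots,f_n\in\xi\,\mathbb C[[\xi]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(\xi,f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n$ over $\mathbb C(\xi)$.*

**Lemma 1.** *Let $t_1,\dots,t_n$ be nonconstant real-analytic functions of $\alpha$ on an interval, and put $z_k=e^{jt_k}$. Suppose that $t_k=R_k(z_k)$, where each $R_k$ is a nonconstant Laurent polynomial over $\mathbb C(\alpha)$. Suppose also that no identity $t_{k'}=\mu t_k+c$ holds with $k\ne k'$ and constants $\mu,c$. Then $\alpha,z_1,\dots,z_n$ are algebraically independent over $\mathbb C$.*

**Proof:** Call an index set $I$ free if the $t_k$, $k\in I$, are linearly independent over $\mathbb Q$ modulo constants. For free $I$, apply Ax's theorem to the series $j\,(t_k(\alpha_0+\xi)-t_k(\alpha_0))$. Since $t_k\in\mathbb C(\alpha,z_k)$, the $z_k$, $k\in I$, are algebraically independent over $\mathbb C(\alpha)$. It remains to show that every set is free.

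Otherwise take a minimal non-free set $I$. By hypothesis $|I|\ge3$, and $\sum_{k\in I}m_kt_k=c$ for nonzero integers $m_k$. Say $1\in I$. The set $I\setminus\{1\}$ is free, so the functions $w_k=e^{jt_k/m_1}$, $k\in I\setminus\{1\}$, are algebraically independent over $\mathbb C(\alpha)$. We have

$$z_k=w_k^{m_1}\quad(k\ne1),\qquad z_1=e^{jc/m_1}\prod_{k\in I\setminus\{1\}}w_k^{-m_k}.$$

Hence $\sum_{k\in I} m_kR_k(z_k)=c$ is an identity of Laurent polynomials in the $w_k$. The nonconstant terms of $R_1(z_1)$ are distinct monomials in at least two variables. Every other term involves at most one variable. So $R_1$ is constant, a contradiction. ∎

**Lemma 2.** *Fix an admissible stimulus and a countable field $K\subset\mathbb C$. For almost all initial potentials, the numbers $a_1,\dots,a_N$ and the phasors of all spikes are algebraically independent over $K$.*

**Proof:** Consider one neuron and drop its index. Discard the finitely many $a$ for which $\theta$ is an integer at $0$, at $2\pi$, or at a zero of $\lambda$ in $[0,2\pi]$. On each remaining interval the spike count is constant. The spike times are nonconstant analytic functions of $a$ and satisfy

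$$t_k=\frac{k-a-p(z_k)}{\rho}. \tag{2}$$

Suppose $t_{k'}=\mu t_k+c$ with $k'\ne k$. Then $\theta(\mu t+c)-\theta(t)=k'-k$, an equation not involving $a$, holds on an interval of $t$ and hence on $\mathbb R$. As $\rho\ne0$, letting $t\to\infty$ gives $\mu=1$. Differentiation shows that $c$ is a period of $\lambda$. But $0<|c|<2\pi$ and $\lambda$ has a nonzero first harmonic, so this is impossible. Lemma 1 therefore applies with $\alpha=a$.

Different neurons depend on different variables $a_i$. On a product of such intervals, all the functions in question are therefore jointly algebraically independent over $\mathbb C$. Each of the countably many nonzero polynomials over $K$ gives a nonzero analytic function of $a$, whose zero set is null. ∎

Let $\Lambda$ be the countable field generated by $j$ and the coefficients of the affine maps $u\mapsto(\rho_i,p_i)$. Put $F=\Lambda(u,a)$.

**Definition 4.** A state is *regular* if $u$ is admissible and the conclusion of Lemma 2 holds with $K=\Lambda(u)$. It is *generic* if, in addition, the coordinates of $u$ are algebraically independent over $\Lambda$.

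By Lemma 2 and Fubini's theorem, almost every state is generic. In a regular state all spike times are distinct.

We also need a fact about labeled spikes. Its counting condition has the form familiar from Rado's theorem [15]; see [5, 6] for the case of a single mixing matrix in general position.

**Lemma 3.** *Let $u$ be admissible. Let $A$ be a set of labeled spikes, at least one per neuron, whose counts satisfy (L). Let $G$ be $F$ with the phasor of each neuron's earliest spike in $A$ adjoined. Suppose that the remaining phasors of $A$ are algebraically independent over $G$.*

*Then $w=0$ is the only stimulus for which each $v_i(\cdot\,;w)$ integrates to zero between all spikes of neuron $i$ in $A$. Consequently $F\subseteq\Lambda(t,e^{jt}:t\in A)$.*

**Proof:** Suppose that $w\neq0$ has this property, and scale it so that one coordinate is $1$. Let $J=\{i:v_i(\cdot\,;w)\ne0\}$. Then $w\in W_J$, a space defined by linear equations over $\Lambda$. Hence $\operatorname{td}_GG(w)\le\kappa(J)-1$.

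For $i\in J$, write $v_i(t;w)/(C_i\delta_i)=\tilde\rho+\frac d{dt}\tilde p(e^{jt})$. Let $z_1$ be the phasor of the earliest spike of $i$ in $A$. Let $z$ be the phasor of another of its spikes in $A$, fired $n\ge1$ spikes later. By (2), the vanishing integral reads

$$\frac{\tilde\rho}{\rho_i}\bigl(n-p_i(z)+p_i(z_1)\bigr)+\tilde p(z)-\tilde p(z_1)=0 .$$

The left side is a nonzero Laurent polynomial in $z$. Indeed, if $\tilde\rho\ne0$ it is nonzero at $z_1$, and if $\tilde\rho=0$ then $\tilde p\ne0$. So $z$ is algebraic over $G(w)$. Counting these independent phasors shows that $J$ has negative surplus in $A$, contrary to (L).

The differences of the equations $\theta_i(t^i_k)=k$, for spikes in $A$, thus form a linear system of full column rank for $u$. Cramer's rule puts $u$ in the stated field, and (2) does the same for $a$. ∎

## 3 Decoding without Spike Sorting

Fix a regular state and an explanation $x'$ of a set $A\subseteq\mathcal T$. If $t\in A$ is the $k$th spike of neuron $i$, put $y(t)=(k-a_i)/\rho_i\in F$. Suppose that the explanation assigns $t$ to neuron $r$. Substituting (2) into $\theta'_r(t)=n'(t)$ gives

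$$\bigl(a'_r+\rho'_r\,y(t)-n'(t)\bigr)+\Bigl(p'_r-\frac{\rho'_r}{\rho_i}\,p_i\Bigr)(z)=0 .$$

We call the spike *locked* if this holds identically in $z$, that is, if

$$a'_r+\rho'_r\,y(t)=n'(t),\qquad p'_r=\frac{\rho'_r}{\rho_i}\,p_i. \tag{3}$$

The phasor of an unlocked spike is algebraic over $F(x')$.

**Lemma 4.** *Suppose that group $r$ contains two locked spikes. Then the coefficients of $\theta'_r$ lie in $F$, and the whole group is locked. If the group has at least three spikes, they all come from one neuron $i$. If, moreover, two of them are successive spikes of $i$ between which $n'$ increases by $1$, then $\lambda'_r=\lambda_i$.*

**Proof:** For two locked spikes $t,\tilde t$ of the group, (3) gives

$$\rho'_r\bigl(y(t)-y(\tilde t)\bigr)=n'(t)-n'(\tilde t)\ne0. \tag{4}$$

So $\rho'_r$ is a nonzero element of $F$. By (3), $a'_r$ and the coefficients of $p'_r$ also lie in $F$. An unlocked spike of the group would now have a phasor algebraic over $F$, contradicting regularity.

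For three spikes of the group, with values $y_1,y_2,y_3$ and integers $n'_1,n'_2,n'_3$, equation (3) gives

$$(n'_2-n'_3)y_1+(n'_3-n'_1)y_2+(n'_1-n'_2)y_3=0.$$

If they do not all come from one neuron, some neuron $i$ fired exactly one of them. The relation then expresses $a_i$ in terms of $u$ and the other coordinates of $a$, again contradicting regularity.

Under the last hypothesis, (4) gives $\rho'_r=\rho_i$, and (3) gives $p'_r=p_i$. ∎

The next lemma shows that a neuron with a redundant spike cannot be sorted incorrectly.

**Lemma 5.** *Let the state be generic, and let $A\subseteq\mathcal T$ contain at least three spikes of each neuron. Suppose that the counts of $A$ satisfy (L) after one spike of neuron $i$ is removed. Then, in every explanation of $A$, the spikes of $i$ are locked and constitute exactly one group.*

**Proof:** Let $t_0\in A$ be any spike of $i$. Put $B=A\setminus\{t_0\}$ and $E=\Lambda(t,e^{jt}:t\in B)$. Lemma 3 and (2) give $E=F(e^{jt}:t\in B)$. Thus

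$$\operatorname{td}_\Lambda E=D+N+|B|,$$

and $e^{jt_0}$ is transcendental over $E$.

Let $m$ be the number of spikes of $B$ assigned to neurons $r$ whose phase $\theta'_r$ is constant in time. Each such neuron has a one-element group, an integer $a'_r$, and $\rho'_r=0$. The last equation is a nontrivial relation on $u'$, because admissible stimuli exist. Hence

$$\operatorname{td}_\Lambda\Lambda(x')\le D+N-m-1\qquad\text{if }m>0.$$

For each other spike of $B$, the equation $\theta'_r(t)=n'(t)$ is a nontrivial algebraic relation between $t$ and $e^{jt}$ over $\Lambda(x')$. Therefore

$$D+N+|B|\le\operatorname{td}_\Lambda E(x')\le\operatorname{td}_\Lambda\Lambda(x')+|B|+m .$$

It follows that $m=0$, that the $D+N$ coordinates of $x'$ are algebraically independent over $\Lambda$, and that $E(x')$ is algebraic over $E$. So $e^{jt_0}$ is transcendental over $E(x')\supseteq F(x')$, and $t_0$ is locked.

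Now take three spikes of $i$ in $A$, with ordinal numbers $k_1,k_2,k_3$. By the definition of $y$,

$$(k_2-k_3)y_1+(k_3-k_1)y_2+(k_1-k_2)y_3=0 .$$

Independence of the coordinates of $x'$ gives $\rho'_r\ne0$ for all $r$. By (3), each $y$ therefore equals $(n'-a'_r)/\rho'_r$ for its group $r$. If the three spikes are not in one group, some group $r$ contains exactly one of them. The relation then expresses $a'_r$ through the other coordinates of $x'$, which is impossible.

All spikes of $i$ in $A$ thus lie in one group. By Lemma 4, that group contains nothing else. ∎

One ambiguity cannot be removed. If a permutation $\pi$ and a stimulus $u'$ satisfy

$$\lambda_{\pi(i)}(\cdot\,;u')=\lambda_i(\cdot\,;u),\qquad i=1,\dots,N, \tag{5}$$

then $u'$ generates the same pooled train from suitable initial potentials. We call $\pi$ a *symmetry* of the circuit if (5) has a solution $u'$ for every $u$.

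**Theorem 1. (Pooled Time Decoding)** *For almost every state in which each neuron fires at least three spikes, every gapless explanation of $\mathcal T$ has the following properties.*

*(a) If (U) holds, its groups are exactly the $N$ true spike trains.*

*(b) If (U⁺) holds, it satisfies (5), where $\pi(i)$ is the neuron to which it assigns the train of $i$.*

*(c) If (U⁺) holds and the identity is the only symmetry, then $u'=u$. Exactly one assignment of spikes to neurons makes $\Phi u'=q$ consistent, and for this assignment $u=\Phi^+q$.*

**Proof:** Take the state to be generic.

(a) Since $\kappa(\emptyset)=0$, the spaces $W_{\{i\}}$ and $W_{\{i'\}}$ meet only in $0$ when $i\ne i'$. Both lie in $W_{\{i,i'\}}$, so

$$s(\{i,i'\})\le s(\{i\})+s(\{i'\}).$$

By (U), at most one neuron has $s(\{i\})=0$. For every other neuron, all sets containing it have positive surplus, so Lemma 5 applies with $A=\mathcal T$. At least $N-1$ groups are therefore true trains, and the remaining spikes make up the last group.

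(b) Lemma 5 now applies to every neuron. The explanation is gapless, so Lemma 4 gives (5).

(c) For $\pi\ne\mathrm{id}$, the stimuli for which (5) is solvable form a proper affine subspace or the empty set. Outside these finitely many null sets, $\pi=\mathrm{id}$. Then $\kappa(\emptyset)=0$ gives $u'=u$, and $\Phi$ has full column rank by Lemma 3. ∎

A given sound or movie need not be generic. For receptive fields in general position, generic initial potentials suffice.

**Theorem 2. (Decoding a Prescribed Stimulus)** *Let the receptive fields be in general position, and fix any admissible stimulus. Parts (a) and (b) of Theorem 1 hold for almost all initial potentials for which each neuron fires at least three spikes.*

**Proof:** By Lemma 2 we may take the state to be regular. Consider a gapless explanation with group sizes $\nu'_r$. Let $J$ index the groups with at most one locked spike, and let $J_0\subseteq J$ index those with none.

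For $r\notin J$, the coefficients of $\theta'_r$ lie in $F$ by Lemma 4. Thus $u'$ lies in an affine space of dimension $\kappa(J)$ defined over $F$. For $r\in J\setminus J_0$, equation (3) gives $a'_r\in F(u')$. Hence

$$\operatorname{td}_FF(x')\le\kappa(J)+|J_0|.$$

The groups in $J$ contain $\sum_{r\in J}(\nu'_r-1)+|J_0|$ unlocked spikes. Their phasors are independent over $F$ and algebraic over $F(x')$, so

$$\sum_{r\in J}(\nu'_r-1)\le\kappa(J). \tag{6}$$

By Lemma 4, each group outside $J$ either has two spikes, or has at least three and lies within one true train. Choose a set $I$ of $N-|J|$ neurons that includes the sources of all groups of the second kind. There remains at least one further member of $I$ for each two-spike group. Since every $\nu_i\ge3$,

$$\sum_{r\notin J}\nu'_r\le\sum_{i\in I}\nu_i, \tag{7}$$

with equality only if the groups outside $J$ are exactly the trains of $I$.

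The complement $I^c$ has $|J|$ elements, so $\kappa(I^c)=\kappa(J)$. Subtracting (7) from the total spike count and using (6) gives $s(I^c)\le0$, strictly if (7) is strict. Condition (L) therefore forces equality in (7).

Condition (U) gives $|J|\le1$, which proves (a). Condition (U⁺) gives $J=\emptyset$, and Lemma 4 then proves (b). ∎

We next show that (U) cannot be weakened, whatever the receptive fields.

**Theorem 3. (Necessity of the Spare Spike)** *Fix the receptive fields, capacitances and thresholds. Let integers $\nu_i\ge3$ satisfy (L) but not (U). There is a nonempty open set of positive biases, stimuli and initial potentials on which neuron $i$ fires $\nu_i$ spikes and the following holds. A second state of the same circuit, with a different stimulus, generates the same pooled train divided into different single-neuron trains. All drives of both states are positive.*

**Proof:** Choose $J$ with $s(J)=0$ and, say, $1,2\in J$. We first find a state in which neurons $1$ and $2$ fire together and $\Phi$ has full column rank.

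Choose positive biases and a small admissible $u$ such that all drives are positive and $\nu_i-1<2\pi\rho_i<\nu_i$. Choose small times $\tau_i>0$, distinct except that $\tau_1=\tau_2$. Set the initial potentials by requiring $\theta_i(\tau_i)=1$. Then

$$0<\theta_i(0)<1,\qquad\nu_i<\theta_i(2\pi)<\nu_i+1, \tag{8}$$

so neuron $i$ fires $\nu_i$ spikes.

Keeping $u$ and the $\tau_i$ fixed, vary each bias, or equivalently each $\rho_i$, in a small interval. For one neuron, write $P(t)=p(e^{jt})$. Its later spikes are nonconstant analytic functions of $\rho$ satisfying

$$\rho=f_k(t_k),\qquad f_k(t)=\frac{k-1-P(t)+P(\tau)}{t-\tau},\qquad k\ge2 .$$

In particular, $t_k$ is a nonconstant Laurent polynomial in $z_k$ over $\mathbb C(\rho)$.

Suppose $t_{k'}=\mu t_k+c$ for distinct $k,k'\ge2$. Then $f_{k'}(\mu t+c)=f_k(t)$ as meromorphic functions. Each $f_k$ has exactly one pole, at $\tau$, so $\mu\tau+c=\tau$. Thus $t_{k'}-\tau=\mu(t_k-\tau)$, which gives $\mu>0$ and $\mu\ne1$. Clearing denominators and differentiating yields

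$$\dot P\bigl(\tau+\mu(t-\tau)\bigr)=\dot P(t).$$

The two sides have different highest frequencies, a contradiction. Lemma 1 therefore applies with $\alpha=\rho$.

Let $K$ be the countable field generated by $j$, the fixed circuit coefficients, $u$, and all $\tau_i$ and $e^{j\tau_i}$. As in Lemma 2, we may choose the biases so that the $\rho_i$ and all later phasors are algebraically independent over $K$. The only coincident spikes are then $t^1_1=t^2_1$. The field $G$ of Lemma 3 lies in $K(\rho_1,\dots,\rho_N)$, so $\Phi$ has full column rank.

Now consider the following equations in $w\in W_J$ and $(a'_i)_{i\in J}$:

$$\theta_i(t^i_k;\,u+w,\,a'_i)=k,\qquad i\in J,\quad1\le k\le\nu_i. \tag{9}$$

This linear system is square because $s(J)=0$. It is nonsingular because a homogeneous solution has $\Phi w=0$.

Perturb the biases and the state slightly, subject only to $t^1_1\ne t^2_1$. These perturbations form a nonempty open set. Solve (9) at the perturbed times with $t^1_1$ and $t^2_1$ exchanged, and put $a'_i=a_i$ outside $J$.

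By continuity, $x'=(u+w,a')$ is close to the unperturbed state, so it has positive drives and satisfies (8). Its phases are increasing, so the neurons in $J$ fire exactly at the prescribed times. The other neurons are unaffected. The pooled train is thus unchanged, while two spikes have exchanged trains.

Finally, $w\ne0$. Otherwise $\theta'_1-\theta_1$ would be a constant vanishing at $t^1_2$, and the first spike of neuron $1$ could not have moved. ∎

Further spare spikes protect against detection errors, even when the errors are chosen with knowledge of the spike train.

**Theorem 4. (Missed and Spurious Spikes)** *Let $e=e_1+e_2$ and $\kappa(\emptyset)=0$. The following holds for almost every state in which all $\nu_i\ge3e+3$ and $s(J)\ge e+1$ for all $J\ne\emptyset$. Let a record be obtained from $\mathcal T$ by at most $e_1$ deletions and $e_2$ insertions. If it can be obtained in the same way from the pooled train $\mathcal T'$ of another state, then (5) holds for some $\pi$. If the identity is the only symmetry, then $u'=u$.*

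**Proof:** Take the state to be generic. The set $A=\mathcal T\cap\mathcal T'$ omits at most $e$ spikes of each pooled train. It contains at least $2e+3$ spikes of every true neuron, and its counts satisfy (U⁺). The second state explains $A$, with its own ordinal numbers as $n'$. By Lemma 5, the spikes of each neuron $i$ in $A$ form one locked group $\pi(i)$.

There are at least $2e+2$ gaps between successive members of this group. At most $2e$ of them contain an omitted spike of either pooled train. Across any other gap, both ordinal numbers increase by $1$. Lemma 4 gives (5), and the last claim follows as in Theorem 1(c). ∎

## 4 Identification without Spike Sorting

We now place one electrode near $Q$ neurons and present known multisensory stimuli on $N$ trials. Each trial yields the merged spikes of all $Q$ neurons. The receptive fields, neuron parameters and initial potentials are unknown.

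As shown in [1], a neuron responds only to the projections of its kernels onto the stimulus spaces, and the roles of stimuli and kernels can be exchanged. Let $g_n\in\mathbb R^{D+1}$ collect the projected kernels and the bias of neuron $n$, all divided by $C_n\delta_n$. Its drive on trial $i$ is

$$\lambda_{n,i}(t)=\sum_{|l|\le L}(U_l\,g_{n,l})_i\,e^{jlt}.$$

Row $i$ of $U_l$ holds the coefficients of the $i$th stimulus at frequency $l$. The matrix $U_0$ has an additional column of ones for the bias.

**Theorem 5. (Multi-Unit Channel Identification)** *Let the matrices $U_l$ be in general position, and suppose that $\nu\ge3$ and*

$$N\ge d_0+1,\qquad N(\nu-1)\ge D+2. \tag{10}$$

*The following holds for almost all $g_1,\dots,g_Q$ and initial potentials, one per neuron and trial, for which every neuron fires at least $\nu$ spikes on every trial. Any $Q$ neurons that generate the same $N$ merged trains have the same vectors $g_1,\dots,g_Q$, up to order.*

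**Proof:** Regard the pairs $(n,i)$ as the neurons of one circuit whose stimulus is $(g_1,\dots,g_Q)$. It has admissible stimuli because $U_0$ and $U_1$ have no zero row. For each $n$, Remark 1 and (10) show that the $N$ pairs $(n,i)$ satisfy (U⁺). Surpluses add over $n$, so the whole circuit satisfies (U⁺).

By Theorem 1(b), any competing $Q$ neurons reproduce the true trains and drives up to a permutation of the pairs. This permutation preserves trials, since all spike times are distinct and the trial of each is observed. Thus a competing neuron with parameters $g'$ has, on trial $i$, the drive of some true neuron $f(i)$. In particular,

$$(U_1g'_{1})_i=(U_1g_{f(i),1})_i,\qquad i=1,\dots,N,$$

where $g'_1$ is the first-harmonic component of $g'$.

Suppose that $f$ is not constant. Since $N\ge d_1+1\ge2$, we can choose $d_1+1$ trials on which it is not constant. By general position, their rows $U_1[i]$ satisfy a relation $\sum_i\gamma_iU_1[i]=0$ in which no proper nonempty subsum vanishes. Applying it to the preceding equations gives

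$$\sum_n\Bigl(\sum_{i:\,f(i)=n}\gamma_iU_1[i]\Bigr)g_{n,1}=0 .$$

This is one of finitely many nontrivial linear conditions on the true parameters, so it fails almost everywhere.

Hence $f$ has a constant value $n$. Every $U_l$ has full column rank, so $g'=g_n$. The matching on each trial is a bijection, so every true neuron occurs exactly once. ∎

**Remark 2.** Condition (10) does not depend on $Q$. A perfectly isolated neuron firing $\nu$ spikes per trial already needs $N\ge d_0+1$ and $N(\nu-1)\ge D+1$ for its linear system to have full column rank. Under the hypotheses of Theorem 5, giving up isolation costs at most one trial.

## 5 Examples

We apply the results to the stimulus spaces of the decoding experiment in [1]. The video has spatial orders $30$ and $36$ and temporal order $4$. The audio has order $4000$. Thus $d_l=61\cdot73+1=4454$ for $|l|\le4$ and $d_l=1$ for $4<|l|\le4000$, giving $D=48{,}078$.

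Take $N=8013$ neurons in general position, each firing seven spikes per period. There are $56{,}091=D+N$ spikes in all. Each neuron supplies six measurements of a current with $8001$ coefficients, so none comes close to determining its own input.

Here $\kappa_0=\kappa_1=0$ and $\kappa_N=6N$. Convexity gives $\kappa_m<6m$ for $0<m<N$. Hence (L) holds, and the whole population is the only nonempty set with zero surplus. Labeled decoding succeeds almost everywhere by Lemma 3. By Theorem 3, pooled decoding fails on an open set of biases and states.

Now let any one neuron fire an eighth spike. Condition (U⁺) holds. By Theorem 2, for every admissible stimulus and almost all initial potentials giving these counts, the $56{,}092$ spike times have a unique division into $8013$ trains.

It remains to name the neuron behind each train, and the audio signal can do this. Suppose that $u_l\ne0$ at some frequency $l>4$ where the gains $\beta_i=|(H_l)_i|/(C_i\delta_i)$ are distinct. Equation (5) gives $\beta_{\pi(i)}|u'_l|=\beta_i|u_l|$. Summing over $i$ yields $|u'_l|=|u_l|$, so $\pi$ is the identity. Both the audio and the video are recovered exactly.

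The location of the spare spike matters. Suppose instead that the audio reaches only two neurons, that together they fire $8003$ spikes, and that (L) holds with all $\nu_i\ge3$. This pair has zero surplus. Theorem 3 then applies however many spikes the other neurons produce.

## 6 Conclusion

For ideal IAF circuits with linear receptive fields, trigonometric polynomial stimuli and at least three spikes per neuron, we found the sharp spike-count condition under which timing alone sorts a pooled train almost everywhere. It exceeds the condition for labeled decoding by one spike for each set of two or more neurons. The same argument gives conditions for correcting detection errors and for identifying several neurons from one electrode.

The results assume exact spike times, and the decoder searches over all assignments of spikes to neurons. We have not bounded the timing precision that it needs. Whether a larger surplus permits efficient and stable decoding, and whether the same threshold holds for leaky neurons, remain open.
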